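# How Many Shared Features Does Bayes-Optimal In-Context Classification Need? A Transition at Context Length √d

Claude

*Autonomous unpublished manuscript*

## Abstract

We study in-context classifiers that compute $m$ shared features of a query and combine them with weights determined by the context. The dimension $d$ may far exceed the number $n$ of examples per class, and the task distribution is arbitrary apart from a bound on the distance between classes. For two Gaussian classes and $1\ll n\ll d/\log d$, we show that the worst-case excess log loss over the Bayes predictor has order $\min\{1,\sqrt d/n\}$ at every width from $d$ to $\exp(cd/n)$. The sufficient statistic attains this rate, and polynomial features overcome it at width $\exp(\widetilde O(d/n))$. The width needed for a fixed accuracy therefore falls from $\exp(\widetilde\Theta(\sqrt d))$ to at most $d$ within a constant factor of $n=\sqrt d$. For a broad class of exponential families, we also prove that the error of the sufficient statistic, summed over all context lengths, is bounded independently of the dimension and the task distribution.

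## 1 INTRODUCTION

A model trained with log loss on many tasks is being asked to reproduce the Bayes prediction given its context (Xie et al., 2022). Anonymous (2027) studies the representation this requires for exponential-family tasks. When the task is known, the class scores are affine in a sufficient statistic $T(x)\in\mathbb R^d$. Uncertainty about the task makes them nonlinear. That paper shows that monomials in $T$ of degree at most $r$ achieve squared error $O(n^{-2r})$, for a fixed dimension and a fixed smooth prior as $n\to\infty$.

This guarantee applies once the context has nearly identified the task. Few-shot prediction has $n\ll d$, and the posterior may then have exponentially many modes. We ask:

*How many shared features are needed before the context is long enough to identify the task?*

For Gaussian classes, Theorem 1 gives matching bounds on the worst-case error over an exponential range of widths. It also locates the end of that range, up to logarithms in the exponent. Theorem 3 shows, for many exponential families, that any one prior can make the sufficient statistic inadequate at only a bounded number of context lengths.

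Earlier high-dimensional analyses use particular priors, usually isotropic on a subspace, for which linear rules are optimal or nearly so (Lelarge and Miolane, 2019; Magen and Vardi, 2025). Rank obstructions are known for softmax outputs and neural processes (Yang et al., 2018; Young, 2026). These results do not determine the width needed at a given context length under a general prior.

Our proofs use several existing ideas. The ratio $\sqrt d/n$ is the error of Gaussian sample amplification, and we use the comparison of sample means from that work (Axelrod et al., 2020, 2022). The lower bound uses finite task pools, as in Raventós et al. (2023), together with threshold decoding (Shannon, 1957) and sign-pattern counting (Warren, 1968; Ben-David et al., 2002). Summing the information gained from successive observations is familiar from pinning arguments (Montanari, 2008).

## 2 PROBLEM SETUP

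**Setup.** We use the model of Anonymous (2027) with $K$ equally likely classes and $d\ge2$. A task is $\tau=(\eta_1,\dots,\eta_K)\sim\rho$, and class $k$ has density

$$p_{\eta_k}(x)=h(x)\exp\{\eta_k^\top T(x)-A(\eta_k)\},$$

where $A$ is finite on $\mathbb R^d$. The context $C_n$ holds the first $n$ terms of an independent sample $X_{k,1},X_{k,2},\dots$ from each class. The query has a uniform label $Y$ and input $X\sim p_{\eta_Y}$.

Call $\rho$ *$R$-bounded* if $\|\eta_j-\eta_k\|\le R$ almost surely for all $j,k$. This is the usual scaling in which classification remains noisy as $d$ grows. The parameters themselves may be unbounded and arbitrarily dependent, and $\rho$ need not have a density.

Let $p_n(x)$ be the vector of Bayes probabilities given $C_n$ and $X=x$. Let $z_n(x)$ be $\log p_n(x)$, centered across classes. A feature map $\phi$ with values in $\mathbb R^m$ supports the heads

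$$\widehat z_k(x)=w_k(C_n)^\top\phi(x)+b_k(C_n),\qquad \widehat p=\operatorname{softmax}(\widehat z).$$

The maps $\phi,w,b$ are arbitrary measurable functions and may depend on $\rho$ and $n$. Define

$$\mathcal R_\phi(n)=\inf_{w,b}\mathbb E\|z_n(X)-\widehat z(X)\|^2,\qquad 
\mathcal E_\phi(n)=\inf_{w,b}\mathbb E\,\mathrm{KL}\big(p_n(X)\,\|\,\widehat p(X)\big).$$

Write $\mathcal R_m$ and $\mathcal E_m$ for the infima over all $\phi$ of width $m$. The Hessian of log-sum-exp is at most $I/2$, so $\mathcal E_\phi\le\mathcal R_\phi/4$.

The spectral theory of Anonymous (2027) draws queries from a reference law independent of the context. We draw the query from the same task as the context. With this choice, $\mathcal E_m(n)$ is exactly the least excess population log loss of a width-$m$ model.

## 3 WIDTH AND CONTEXT LENGTH

In this section $K=2$, $p_\eta=\mathcal N(\eta,I_d)$, $T(x)=x$, and all priors are $2$-bounded.

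**Theorem 1.** *There are universal constants $c,L>0$ with the following properties.*

*(a) For every prior and every $n\ge1$,*
$$\mathcal R_T(n)\le L\min\{1,\sqrt d/n\}.$$

*(b) If $L\le n\le d/(L\log d)$, there is a finitely supported prior for which*
$$\mathcal E_m(n)\ge c\min\{1,\sqrt d/n\}\qquad\text{for all } m\le\exp\big(d/(400n)\big).$$

*(c) If $L\log d\le n\le d$, there is $r\le L(d/n)\log^2d$ such that the monomials $\phi$ of degree at most $r$ satisfy*
$$\mathcal R_\phi(n)\le d^{-1/2}$$
*for every prior. Their number is at most $\exp\big(L(d/n)\log^3d\big)$.*

For the context lengths in (b), the first two parts give

$$\sup_\rho\mathcal E_m(n)\asymp\sup_\rho\mathcal R_m(n)\asymp\min\Big\{1,\frac{\sqrt d}{n}\Big\}
\qquad\text{whenever } d\le m\le e^{d/(400n)}.$$

Throughout this range, features tailored to the prior improve on the worst-case error of $T$ by at most a constant factor. Part (c) shows that the exponent $d/n$ is correct up to logarithms.

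Let $m_\varepsilon(n,d)$ be the least $m$ with $\sup_\rho\mathcal E_m(n)\le\varepsilon$. The theorem immediately gives a transition.

**Corollary 2.** *Fix $0<\varepsilon<c$ and let $d$ be sufficiently large. Then*

$$\frac{d}{400n}\le\log m_\varepsilon(n,d)\le \frac{Ld}{n}\log^3d\qquad\text{if } L\log d\le n<\frac{c\sqrt d}{\varepsilon},$$

*whereas $m_\varepsilon(n,d)\le d$ if $n\ge L\sqrt d/\varepsilon$.*

Estimating a general task to constant accuracy takes order $d$ examples. The transition occurs much earlier, so (a) cannot be obtained by comparison with the predictor that knows the task.

The obstruction in (b) arises because the query is itself evidence about the task. In our construction it carries order $d/n$ nats. We choose a pool of tasks that the context narrowly fails to resolve, but that the context and query resolve together. The Bayes predictor identifies the task and uses its decision boundary. A model that encodes the context and query separately needs exponential width to do the same, however powerful its encoders are. The information in the context fluctuates by order $\sqrt d$ nats, so this situation occurs with probability of order $\min\{1,\sqrt d/n\}$.

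## 4 THE SUFFICIENT STATISTIC ACROSS CONTEXT LENGTHS

The prior in Theorem 1(b) is tuned to $n$. We now show that such tuning is unavoidable, in a setting that includes non-Gaussian and discrete observations.

For $\|\eta-\eta'\|\le R$, draw $X\sim p_\eta$ and $X'\sim p_{\eta'}$ independently, and put $U=T(X)+T(X')$. We require the following for every such pair.

**(A1)** For almost every $u$, the law of $T(X)$ given $U=u$ satisfies $\operatorname{Var}g\le\kappa\,\mathbb E\|\nabla g\|^2$ for all smooth, convex, Lipschitz $g$.

**(A2)** Every square-integrable $f$ satisfies $\operatorname{Var}f(X)\le\kappa\,\mathbb E\operatorname{Var}(f(X)\mid U)$.

The first is a convex Poincaré inequality. The second says that the sum leaves a fixed fraction of the uncertainty about each example.

**Theorem 3.** *Suppose $\nabla^2A\preceq\beta I$ and (A1)–(A2) hold. Every $R$-bounded prior satisfies*

$$\sum_{n=1}^\infty\mathcal R_T(n)\le L(K,R,\beta,\kappa),$$

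*where the constant does not depend on $d$ or on the prior.*

Thus $T$ has error above $\varepsilon$ at no more than $O(1/\varepsilon)$ context lengths. If the length is uniform on $\{1,\dots,N\}$, no representation improves on the log loss of $T$ by more than $O(1/N)$, even when $N\ll d$. For $L\le N\le\sqrt d$ and large $d$, Theorem 1(b) with $n=N$ shows that this rate is sharp. It remains sharp with $e^{d/(400N)}$ features.

The proof adds one example to a competing class. Given its sum with the query statistic, the log-odds become a convex function whose gradient is a posterior mean. Nonlinearity then forces the posterior to move, and its total squared movement is bounded.

**Proposition 4.** *Suppose the family is a product of independent blocks, each of one of the following types.*

1. *The statistic of the block has range of diameter at most $B$.*
2. *The statistic is $x$ and the base density is $e^{-\Phi-\Psi}$. Here $\Phi$ is $a$-strongly convex with $b$-Lipschitz gradient, and $|\Psi|\le B$.*

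*Then the hypotheses of Theorem 3 hold with $\beta,\kappa$ depending only on $R,B,a,b$.*

The number and dimensions of the blocks are unrestricted. The proposition covers Bernoulli and categorical coordinates, Gaussian location families, and smooth strongly log-concave families with dependent coordinates. It also covers products of the bimodal family in Section 7.1 of Anonymous (2027). The experiments there find that features transfer across context lengths once the head is refitted, which agrees with Theorem 3.

## 5 WHAT CURVATURE ALONE IMPLIES

Anonymous (2027) assumes $\alpha I\preceq\nabla^2A\preceq\beta I$ with $\alpha>0$. For classification error, this condition already makes degree $O(d/n)$ sufficient when $n\le d$.

**Proposition 5.** *Under this curvature condition, there is $L=L(\alpha,\beta,R)$ such that the following holds for every $R$-bounded prior, $n\ge L$, and $r\ge1$. Some head on the monomials in $T$ of degree at most $r$ has misclassification probability within $2^{-r}e^{L(1+d/n)}$ of the Bayes predictor.*

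However, curvature cannot replace (A1)–(A2) in Theorem 3.

**Proposition 6.** *Let $h=\frac12\mathcal N(0,I_d)+\frac12\mathcal N(0,2I_d)$, $T(x)=x$, and $K=2$. Then $I\preceq\nabla^2A\preceq3I$. For large $d$, some $1$-bounded prior has $\mathcal E_T(n)\ge c$ for all $n\le cd$, with a universal $c>0$.*

## 6 SCOPE

The results concern representation and do not assert that the heads are efficiently computable or found by training. The matching bounds are for Gaussian classes, and a factor $\log^3d$ remains in the exponent of the critical width. The constant in Theorem 3 grows exponentially with $\beta R^2$.

# Supplementary Materials

## A PROOFS

In A.1 and A.2, the symbol $\lesssim$ hides constants depending only on $K,R,\beta,\kappa$. In the proofs of Theorem 1 and Proposition 6, the constants are universal. Taking $L$ large forces $d$ to be large in Theorem 1(b) and (c).

### A.1 A potential for the context

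Let $G$ be an observation that is independent of $(X,Y)$ given $\tau$. Put $p^G_k=\mathbb P(Y=k\mid X,G)$, and let $z^G$ be the corresponding centered scores. With $\bar\eta=K^{-1}\sum_k\eta_k$, define

$$M_k^G=\mathbb E[\eta_k-\bar\eta\mid G],\qquad V(G)=\sum_k\mathbb E\big[(\log p_k^G)^2+\|M_k^G\|^2\big].$$

**Lemma 7.** *We have $\mathbb E(p_k^G)^{-4}\lesssim1$ and $V(G)\lesssim1$. If $G$ is a function of another such observation $G'$, then*

$$\mathbb E\|z^{G'}-z^G\|^2+\sum_k\mathbb E\|M_k^{G'}-M_k^G\|^2\le V(G')-V(G).$$

*Proof.* The curvature bound gives

$$\mathbb E_{\eta_j}(p_{\eta_l}/p_{\eta_k})^4=e^{A(\eta_j+4(\eta_l-\eta_k))-A(\eta_j)-4A(\eta_l)+4A(\eta_k)}\le e^{12\beta R^2}.$$

Hence the known-task probability $p^\tau_k=p_{\eta_k}(X)/\sum_lp_{\eta_l}(X)$ has $\mathbb E(p_k^\tau)^{-4}\lesssim1$. Since $p_k^G=\mathbb E[p_k^\tau\mid X,G]$, Jensen's inequality gives the first claim. The second follows because $\|M_k^G\|\le R$.

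Write $\ell=\log p_k^G$ and $\ell'=\log p_k^{G'}$. We have $\ell\le0$, and $\mathbb E[\ell'-\ell\mid X,G]\le0$ by Jensen's inequality. Therefore

$$\mathbb E[\ell'^2-\ell^2]=\mathbb E(\ell'-\ell)^2+2\mathbb E[\ell(\ell'-\ell)]\ge\mathbb E(\ell'-\ell)^2.$$

Centering across classes is a contraction. Orthogonality of martingale increments handles $M_k$. □

We write $\Delta_n=V(C_{n+1})-V(C_n)$. These numbers are nonnegative and $\sum_{n\ge0}\Delta_n\lesssim1$.

### A.2 Proof of Theorem 3

It suffices to show that

$$\mathcal R_T(n+1)\lesssim\Delta_n\qquad(n\ge0).\tag{1}$$

Put $M_k=M_k^{C_n}$ and define the residual $u_k(x)=z_{n,k}(x)-M_k^\top T(x)$. This function is determined by $C_n$, and $\sum_ku_k=0$. We show that it is nearly constant on the query distribution.

**Variation within a class.** Fix $j\ne k$ and condition on $Y=j$. Let $X'=X_{k,n+1}$ and $U=T(X)+T(X')$. Let $z'$ be the Bayes scores given $(C_n,X')$, and let $\pi$ be the posterior given $C_n$. Bayes' rule gives $z'_j-z'_k=g(T(X))$, where

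$$g(t)=\log\int e^{(\eta_j-\eta_k)^\top t+\eta_k^\top U-A(\eta_j)-A(\eta_k)}\,d\pi-\log\int e^{\eta_k^\top U-2A(\eta_k)}\,d\pi.$$

Both integrals are almost surely finite at $t=T(X)$. Boundedness of $\eta_j-\eta_k$ then makes $g$ finite, smooth, convex, and $R$-Lipschitz. It depends only on $(C_n,U)$.

The gradient $\nabla g(T(X))$ is the posterior mean of $\eta_j-\eta_k$ after adding $X$ to class $j$ and $X'$ to class $k$. These observations have the law of the next examples of those classes. Lemma 7 therefore gives

$$\mathbb E\|\nabla g(T(X))-(M_j-M_k)\|^2\le2\Delta_n,\qquad \mathbb E\|z'-z_n(X)\|^2\le K\Delta_n.$$

The factor $K$ accounts for conditioning on $Y=j$.

Now condition also on $(\tau,C_n)$. Apply (A2) to $u_j-u_k$, and then (A1) to $g(t)-(M_j-M_k)^\top t$. This yields

$$\begin{aligned}
\operatorname{Var}_{\eta_j}(u_j-u_k)&\le\kappa\,\mathbb E\operatorname{Var}\big((u_j-u_k)(X)\mid U\big)\\
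&\le4\kappa\,\mathbb E\|z'-z_n(X)\|^2+2\kappa^2\,\mathbb E\|\nabla g(T(X))-(M_j-M_k)\|^2.
\end{aligned}$$

Let $b^{(j)}=\mathbb E_{\eta_j}u$ and $v_j=\mathbb E_{\eta_j}\|u-b^{(j)}\|^2$. Since the coordinates of $u$ sum to zero, $v_j\le\sum_k\operatorname{Var}_{\eta_j}(u_j-u_k)$. Averaging over $(\tau,C_n)$ gives $\mathbb Ev_j\lesssim\Delta_n$.

**Agreement between classes.** Curvature gives $\int\sqrt{p_{\eta_j}p_{\eta_1}}\ge e^{-\beta R^2/8}$. By Cauchy–Schwarz, $\int\min(p_{\eta_j},p_{\eta_1})\ge\frac12e^{-\beta R^2/4}$. Integrate

$$\|b^{(j)}-b^{(1)}\|^2\le2\|u-b^{(j)}\|^2+2\|u-b^{(1)}\|^2$$

against this minimum. We obtain $\|b^{(j)}-b^{(1)}\|^2\lesssim v_j+v_1$, and hence

$$\mathbb E\|u(X)-u(X_{1,n+1})\|^2\lesssim\Delta_n.$$

**The head.** At length $n+1$, use

$$\widehat z_k(x)=M_k^\top T(x)+u_k(X_{1,n+1}).$$

Its error is $(z_{n+1}-z_n)(X)+u(X)-u(X_{1,n+1})$. Lemma 7 and the preceding bound prove (1). □

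### A.3 Proof of Proposition 4

The blocks remain independent given $U$, so (A1) passes to products by the Efron–Stein inequality. Condition (A2) says that the squared maximal correlation of $X$ and $U$ is at most $1-1/\kappa$. The maximal correlation of a product of independent pairs is the largest of their maximal correlations (Witsenhausen, 1975). The covariance $\nabla^2A$ is block diagonal. It therefore suffices to treat one block.

For the first type, $\nabla^2A\preceq B^2I$. If $t,t'$ are independent draws from any law on the range of $T$, convexity gives

$$\operatorname{Var}g=\mathbb E(g(t)-g(t'))_+^2\le B^2\,\mathbb E\|\nabla g(t)\|^2.$$

This proves (A1). Also $p_{\eta'}\ge e^{-RB}p_\eta$. Since $U$ is symmetric in the two examples, every function $H$ satisfies

$$\mathbb E_{\eta,\eta'}(f(X)-H(U))^2\ge e^{-RB}\,\mathbb E_{\eta,\eta}(f(X)-H(U))^2\ge\tfrac14e^{-RB}\,\mathbb E_{\eta,\eta}(f(X)-f(X'))^2.$$

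This proves (A2) with constant $2e^{RB}$.

For the second type, first take $\Psi=0$. An $a$-strongly log-concave law has Poincaré constant at most $1/a$ (Brascamp and Lieb, 1976). Thus $\nabla^2A\preceq I/a$. The law of $X$ given $U$ is $2a$-strongly log-concave, which proves (A1).

For (A2), we use integration by parts as in Johnson and Barron (2004). The score $\sigma=\nabla\Phi(X')-\eta'$ has mean zero and covariance $\mathbb E\nabla^2\Phi(X')\preceq bI$. For bounded $H$, the function $g(x)=\mathbb EH(x+X')$ has gradient $\mathbb E[H(x+X')\sigma]$. Hence $\|\nabla g(x)\|^2\le b\operatorname{Var}H(x+X')$, and

$$\operatorname{Var}g(X)\le\frac ba\big(\operatorname{Var}H(U)-\operatorname{Var}g(X)\big).$$

The squared maximal correlation is therefore at most $b/(a+b)$.

Restoring $\Psi$ changes the marginal, joint, and conditional densities by factors between $e^{-4B}$ and $e^{4B}$. Variances and expected conditional variances are infima of squared errors, so all three bounds persist with adjusted constants. □

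### A.4 Proof of Theorem 1(a)

Extend the class sums to real times by $S_k(t)=t\eta_k+B_k(t)$, with independent Brownian motions $B_k$. Let $V(t)$ be the potential of the path up to time $t$. The endpoint is sufficient, so $V(n)=V(C_n)$.

**Lemma 8.** *For $0<t\le t'$, we have $V(t')-V(t)\lesssim\sqrt d\,(t'-t)/t$.*

*Proof.* By subdividing the interval, assume $\epsilon=(t'-t)/t\le1/(2\sqrt d)$. Let $P_t$ be the joint law of $(\tau,X,\bar x)$, where $\bar x=S(t)/t\in\mathbb R^{2d}$. A Gaussian integral gives

$$\chi^2(P_t\,\|\,P_{t'})=(1-\epsilon^2)^{-d}-1\le2d\epsilon^2.$$

Let $a_k(\bar x,X)$ and $m_k(\bar x)$ be the maps that compute $p_k^G$ and $M_k^G$ at time $t'$. Define

$$F=\sum_k\Big[(\log a_k)^2+2(\log a_k)\Big(\frac{p_k^\tau}{a_k}-1\Big)+2m_k^\top(\eta_k-\bar\eta)-\|m_k\|^2\Big].$$

The summands are tangents to the convex functions $\log^2$ on $(0,1]$ and $\|\cdot\|^2$. Taking conditional expectations gives $\mathbb E_{P_{t'}}F=V(t')$ and $\mathbb E_{P_t}F\le V(t)$. Moreover $|F|\lesssim\sum_ka_k^{-2}$, so Lemma 7 gives $\mathbb E_{P_{t'}}F^2\lesssim1$. Cauchy–Schwarz bounds the difference of the two expectations by $O(\epsilon\sqrt d)$. □

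Proposition 4 applies to the Gaussian family. Equation (1) and Lemmas 7 and 8 now give $\mathcal R_T(n)\lesssim\Delta_{n-1}\lesssim\min\{1,\sqrt d/n\}$. □

### A.5 Proof of Theorem 1(b)

Put $J=d/n$, $a=1/200$, and $d_1=\lfloor d/2\rfloor$. It suffices to treat $m=\lfloor e^{aJ/2}\rfloor$. Write $C=C_n$, use labels $Y=\pm1$, and split $x=(x^1,x^2)\in\mathbb R^{d_1}\times\mathbb R^{d-d_1}$. A head with log-odds $\widehat\zeta$ predicts the label mean $q(C,X)=\tanh(\widehat\zeta/2)$. Let $\mathcal Q$ be the set of these functions over all width-$m$ models.

We construct a function of $(C,X)$ that correlates with the label but has little correlation with every $q\in\mathcal Q$.

**Step 1: the task pool.** Under a reference prior $\rho_0$, draw $\mu\sim\mathcal N(0,I_{d_1}/(2n))$ and an independent uniform unit vector $\delta\in\mathbb R^{d-d_1}$. The class means are $(\mu,\pm\delta)$. The context has sufficient statistics

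$$y=\sqrt{2n}\,\mu+\xi,\qquad v=\delta+\xi'/\sqrt{2n},$$

with independent standard Gaussian vectors $\xi,\xi'$. Let $P_\tau$ be the law of $C$ given $\tau$, and let $P_0$ be its average under $\rho_0$. The log-likelihood ratio $\imath(\tau;C)=\log(dP_\tau/dP_0)(C)$ is

$$\imath=\Big[\frac{d_1}2\log2+\frac{\|y\|^2}4-\frac{\|y-\sqrt{2n}\mu\|^2}2\Big]+\Big[2n\delta^\top v-\log\mathbb E_{\delta'}e^{2n\delta'^\top v}\Big],$$

where $\delta'$ is a uniform unit vector.

The first bracket has mean $(d_1/2)\log2$ and variance $O(d)$. The second has mean $I(\delta;v)\in[0,n]$. It is $4n$-Lipschitz in $v$, and its law given $\delta$ does not depend on $\delta$. Its variance is therefore at most $8n$.

By Chebyshev's inequality, $\imath$ lies within $O(\sqrt d)$ of its mean with probability at least $1/2$. Cover this range by intervals of length $aJ$. We obtain $\lambda\in[d/10,2d]$ such that

$$W=\{\lambda\le\imath(\tau;C)\le\lambda+aJ\}\quad\text{has probability}\quad p\gtrsim\min\{1,\sqrt d/n\}\ge d^{-1/2}.\tag{2}$$

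Draw $N=\lceil e^{\lambda+2aJ}\rceil$ independent tasks $\tau_1,\dots,\tau_N$ from $\rho_0$, and let $\rho$ be uniform on them. After averaging over the pool, the true task has law $\rho_0$, and the other tasks are independent of the data. Define

$$F(\tau,C,X)=\mathbf 1_W\tanh(\delta^\top X^2)=\mathbf 1_W\,\mathbb E[Y\mid\tau,X].$$

Under $\rho_0$, we have $\mathbb EF^2=c_*p$, where $c_*=\mathbb E\tanh^2(1+g)>0$ for $g\sim\mathcal N(0,1)$.

**Step 2: the context and query determine $F$.** Under $\rho_0$, the posterior of $\mu$ is $\mathcal N(\widehat\mu,I/(4n))$ for some $\widehat\mu=\widehat\mu(C)$. Put

$$\jmath(\tau;C,X)=\log\frac{\mathcal N(X^1;\mu,I)}{\mathcal N(X^1;\widehat\mu,(1+1/(4n))I)}.$$

The Hellinger affinity of these two Gaussians is at most $e^{-\|\mu-\widehat\mu\|^2/9}$. Hence

$$\mathbb Ee^{-\jmath/2}\le\big(1+1/(18n)\big)^{-d_1/2}\le e^{-J/80},\qquad \mathbb P(\jmath<3aJ)\le e^{-aJ}.$$

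Let $\widehat\tau$ be the first task in the pool with $\imath+\jmath\ge\lambda+3aJ$. Set $\widehat F=F(\widehat\tau,C,X)$, or $\widehat F=0$ if there is no such task.

For fixed data, an independent task from $\rho_0$ has $\mathbb Ee^{\imath+\jmath}=1$. By Markov's inequality, some incorrect task passes the threshold with probability at most $(N-1)e^{-\lambda-3aJ}\le e^{-aJ}$.

Suppose no incorrect task passes and the true task has $\jmath\ge3aJ$. On $W$, the true task passes. Off $W$, both $F$ and $\widehat F$ vanish. Averaged over the pool, this gives

$$\mathbb P(\widehat F\ne F)\le2e^{-aJ}.\tag{3}$$

**Step 3: a predictor independent of the pool has small correlation with $F$.** For $|q|\le1$, define $H_\tau(q)=\mathbb E[Fq\mid\tau]$. Fix $(\mu,C)$, and let $Q(t)$ be the mean of $q(C,\cdot)$ under $\mathcal N((\mu,t),I)$. This function is $1$-Lipschitz, and

$$\mathbb E_{\rho_0}H_\tau(q)=\tfrac12\,\mathbb E\big[\mathbf 1_W(Q(\delta)-Q(-\delta))\big].$$

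Let $\delta_\parallel$ be the projection of $\delta$ onto $v$. The reflection $\delta\mapsto\widetilde\delta=2\delta_\parallel-\delta$ preserves both the posterior of $\delta$ and the event $W$. Average over this reflection, pairing $Q(\delta)$ with $Q(-\widetilde\delta)$ and $Q(\widetilde\delta)$ with $Q(-\delta)$. Since $\|\delta+\widetilde\delta\|=2\|\delta_\parallel\|$, we get $\mathbb E_{\rho_0}H_\tau(q)\le\mathbb E[\mathbf 1_W\|\delta_\parallel\|]$.

Let $\xi'_\perp$ be the part of $\xi'$ orthogonal to $\delta$. Then

$$\|\delta_\parallel\|\le\frac{\sqrt{2n}+|\delta^\top\xi'|}{\|\xi'_\perp\|}.$$

For large $J$, this is at most $c_*/4$ outside an event of probability $e^{-\Omega(d)}$. Thus

$$\sup_{|q|\le1}\mathbb E_{\rho_0}H_\tau(q)\le c_*p/4+e^{-\Omega(d)}.\tag{4}$$

**Step 4: a width-$m$ model cannot exploit the pool.** We show that there is a function $Z$ of the pool such that

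$$\sup_{q\in\mathcal Q}\Big[\frac1N\sum_iH_{\tau_i}(q)-\mathbb E_{\rho_0}H_\tau(q)\Big]\le Z,\qquad\mathbb EZ\lesssim\sqrt{md\,e^{-aJ}}.\tag{5}$$

Let $\gamma=\mathcal N(0,I_d)$. We can write

$$H_\tau(q)=\iint u_\tau(C)\ell_\tau(x)q(C,x)\,dP_0\,d\gamma,\qquad u_\tau=\mathbf 1_We^{\imath},\quad\ell_\tau=\frac{p_{(\mu,\delta)}-p_{(\mu,-\delta)}}{2\gamma}.$$

Set $s=\lceil e^{\lambda+aJ}\rceil$. Then $0\le u_\tau\le s$, $\int u_\tau\,dP_0\le1$, and $\int|\ell_\tau|\,d\gamma\le1$. For $n\ge10$,

$$\mathbb E_{\rho_0}\int\ell_\tau^2\,d\gamma\le\mathbb Ee^{1+\|\mu\|^2}=e(1-1/n)^{-d_1/2}\le e^J\le s.$$

Independently of the pool, draw contexts $C^{(1)},\dots,C^{(s)}$ from $P_0$ and inputs $x^{(1)},\dots,x^{(s)}$ from $\gamma$. For an $s\times s$ matrix $\Sigma$, put

$$\widehat H_\tau(\Sigma)=s^{-2}\sum_{j,k}u_\tau(C^{(j)})\,\ell_\tau(x^{(k)})\,\Sigma_{jk}.$$

With $\Sigma_{jk}=q(C^{(j)},x^{(k)})$, this is an unbiased estimate of $H_\tau(q)$.

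We have $\tanh(\zeta/2)=\mathbb E\operatorname{sign}(\zeta-t)$ for a standard logistic $t$. The matrix of any $q\in\mathcal Q$ therefore lies in the convex hull of

$$\mathcal S=\big\{(\operatorname{sign}(w_j^\top\phi_k+b_j))_{j,k}:w_j,\phi_k\in\mathbb R^m,\ b_j\in\mathbb R\big\}.$$

The first inequality in (5) consequently holds with

$$Z=\mathbb E\Big[\max_{\Sigma\in\mathcal S}\Big(\frac1N\sum_i\widehat H_{\tau_i}(\Sigma)-\mathbb E_{\tau\sim\rho_0}\widehat H_\tau(\Sigma)\Big)\ \Big|\ \tau_1,\dots,\tau_N\Big].$$

A collection of $M$ quadratic polynomials in $D\le M$ real variables has at most $(O(M/D))^D$ sign vectors, with zero signs allowed (Warren, 1968; Pollack and Roy, 1993). Taking $M=s^2$ and $D=s(2m+1)$ gives $\log|\mathcal S|\lesssim sm\log s\lesssim smd$.

For every $\Sigma\in\mathcal S$,

$$|\widehat H_\tau(\Sigma)|\le\Gamma_\tau:=\Big(\frac1s\sum_ju_\tau(C^{(j)})\Big)\Big(\frac1s\sum_k|\ell_\tau(x^{(k)})|\Big).$$

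Given $\tau$, the two factors are independent, with second moments at most $2$ and $1+s^{-1}\int\ell_\tau^2\,d\gamma$. Hence $\mathbb E\Gamma_\tau^2\le4$. Symmetrization over the tasks and the maximal inequality for Rademacher sums give

$$\mathbb EZ\le2\sqrt{2\log|\mathcal S|\;\mathbb E\Gamma_\tau^2/N}\lesssim\sqrt{smd/N}.$$

Since $s/N\le2e^{-aJ}$, this proves (5).

**Step 5: the loss.** Fix the pool and put $q^*=\mathbb E[Y\mid C,X]$. The function $\widehat F$ depends only on $(C,X)$. Pinsker's inequality and $t^2\ge2t\widehat F-\widehat F^2$ give, for every $q\in\mathcal Q$,

$$\begin{aligned}
2\,\mathbb E\,\mathrm{KL}(p_n\|\widehat p)\ge\mathbb E(q^*-q)^2&\ge\mathbb E\big[2(Y-q)\widehat F-\widehat F^2\big]\\
&\ge\mathbb EF^2-\frac2N\sum_iH_{\tau_i}(q)-10\,\mathbb P(\widehat F\ne F).
\end{aligned}$$

The last line uses $\mathbb E[YF]=\mathbb EF^2$. Bound the middle term uniformly using (4) and (5), and then average over the pool using (3). Some pool satisfies

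$$2\mathcal E_m(n)\ge c_*p/2-2e^{-\Omega(d)}-O(\sqrt d\,e^{-aJ/4})-20e^{-aJ}.$$

Since $J\ge L\log d$, the subtracted terms are $O(1/d)$ for large $L$. Equation (2) completes the proof. □

### A.6 Proof of Theorem 1(c)

The context locates the class means only to within about $\sqrt{d/n}$. We therefore need one polynomial that is accurate under all Gaussian measures centered in a ball of that radius. Write $\gamma_\theta=\mathcal N(\theta,I)$.

**Lemma 9.** *Let $s\ge2$ and $r\ge s(1+\log s)$ be integers. There is a linear map $\mathcal P$ into polynomials of degree at most $r$, independent of $\theta$, such that*

$$\|f-\mathcal Pf\|_{L^2(\gamma_\theta)}\le\Lambda(\|\theta\|)\,\|\nabla f\|_{L^2(\gamma_\theta)}$$

*for all smooth $f$ with $f,\nabla f\in L^2(\gamma_\theta)$. Here $\Lambda(t)\le2/\sqrt s$ for $t\le s/(16\sqrt r)$, and $\Lambda(t)\le e^{3t\sqrt r}+e^{48t^2}$ for all $t$.*

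*Proof.* We use a discrete form of the repeated-convolution cutoff in Hörmander (1983, Section 1.3). Let $\Xi=\sum_{l\ge1}\Xi_l$, where the $\Xi_l$ are independent and uniform on $\{0,\dots,\lceil s/l\rceil-1\}$. Terms with $l\ge s$ vanish, so $\Xi\le r$.

Put $\psi(i)=\mathbb P(\Xi\ge i)$ and $\partial\psi(i)=\psi(i)-\psi(i-1)$. For $i\ge0$ and $j\ge1$,

$$(1-\psi(i))^2\le i/s,\qquad|\partial^j\psi(i)|\le2^j\min\{1,\ j!/s^j\}.\tag{6}$$

The first bound follows from $\Xi\ge\Xi_1$. For the second, $-\partial\psi$ is a shift of the mass function of $\Xi$. Bound the mass function of $\Xi_1$ by $1/s$, and place one difference on each of the factors $l=2,\dots,j$. Each differenced factor has $\ell^1$ norm at most $2l/s$. The bound $2^j$ follows from $0\le\psi\le1$.

Define $\mathcal Pf=\sum_{i\le r}\psi(i)f_i$, where $f_i$ is the degree-$i$ Hermite component under $\gamma_0$. Each Hermite coefficient is a continuous functional on $L^2(\gamma_\theta)$. By density in the Gaussian Sobolev space, it suffices to consider polynomial $f$.

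Let $D=\theta^\top\nabla$ and $g=f(\theta+\cdot)=e^Df$, with Hermite components $g_i$. Since $D$ lowers Hermite degree by one,

$$(\mathcal Pf)(\theta+\cdot)=e^D\mathcal Pe^{-D}g=\sum_{j\ge0}\frac1{j!}\sum_{i\ge j}\partial^j\psi(i)\,D^jg_i.$$

Put $t=\|\theta\|$ and take norms in $L^2(\gamma_0)$. We have $\|D^jg_i\|\le t^ji^{j/2}\|g_i\|$ and $\sum_ii\|g_i\|^2=\|\nabla g\|^2$. For fixed $j$, the terms are orthogonal and vanish when $i>r+j$. By (6), we may take

$$\Lambda(t)=s^{-1/2}+\sum_{j\ge1}(2t)^j(r+j)^{(j-1)/2}\min\{1/j!,\ s^{-j}\}.$$

For $j\le r$, the summand is at most both $r^{-1/2}(3t\sqrt r/s)^j$ and $(3t\sqrt r)^j/j!$. For $j>r$, it is at most $r^{-1/2}(8t/\sqrt j)^j$.

If $t\le s/(16\sqrt r)$, every summand is at most $r^{-1/2}2^{-j}$, which gives the first claim. The second follows from $(8t/\sqrt j)^j\le2^{-j}e^{48t^2}$. □

Let $\zeta$ be the Bayes log-odds, and put $M=\mathbb E[\eta_1-\eta_2\mid C_n]$ and $f(x)=\zeta(x)-M^\top x$.

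**Lemma 10.** *We have $\mathbb E\|\nabla f(X)\|^2\lesssim\sqrt d/n$ and $\mathbb E\|\nabla f(X)\|^4\lesssim d^2$.*

*Proof.* In the notation of A.4, $\zeta=\zeta(t,S,x)$ is smooth for $t>0$. The Gaussian likelihood justifies differentiation under the prior integral. Jointly with $(\tau,S(n),X)$, the variable $S(n+\epsilon)$ has the law of $S(n)+\epsilon(\eta_1,\eta_2)+\sqrt\epsilon\,\xi$, for an independent standard Gaussian $\xi$. Fatou's lemma and Lemmas 7 and 8 give

$$\mathbb E\|\nabla_S\zeta\|^2\le\liminf_{\epsilon\downarrow0}\frac{2(V(n+\epsilon)-V(n))}\epsilon\lesssim\frac{\sqrt d}n.$$

Put $e_{l|k}=\mathbb E[\eta_l\mid C_n,X,Y=k]$. Differentiation gives $\nabla_x\zeta=e_{1|1}-e_{2|2}$ and $\nabla_{S_l}\zeta=e_{l|1}-e_{l|2}$. For either value of $Y$, it follows that

$$\|\nabla f(X)\|\le\big\|\mathbb E[\eta_1-\eta_2\mid C_n,X,Y]-M\big\|+\|\nabla_S\zeta\|.$$

The first term is the change from one additional labeled example. It is at most $4$, and its second moment is $O(\Delta_n)=O(\sqrt d/n)$. This proves the first claim.

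For the second, let $\bar x_l=S_l(n)/n$. Jensen's inequality, Cauchy–Schwarz, and Lemma 7 give

$$\mathbb E\|e_{l|k}-\bar x_l\|^4\le\mathbb E\big[\|\eta_l-\bar x_l\|^4/p_{n,k}(X)\big]\lesssim(d/n)^2.$$

Thus $\mathbb E\|\nabla_S\zeta\|^4\lesssim d^2$. □

To prove (c), put $J=d/n$, $s=\lceil10^5J\log d\rceil$, and $r=\lceil2s\log d\rceil$. For large $L$ we have $s\le d$, so Lemma 9 applies. Its radius $t_0=s/(16\sqrt r)$ is at least $10\sqrt J$.

Apply $\mathcal P$ with the origin moved to $\bar x_1$, and use the log-odds $M^\top x+\mathcal Pf(x)$. This is a polynomial of degree at most $r$ whose coefficients depend only on $C_n$. Put $\theta=\eta_Y-\bar x_1$. Conditioning on $(\tau,C_n,Y)$ gives

$$\mathcal R_\phi(n)\le\mathbb E\big[\Lambda(\|\theta\|)^2\|\nabla f(X)\|^2\big].$$

By Lemma 10, the event $\|\theta\|\le t_0$ contributes $O(\sqrt d/(ns))=O(1/(\sqrt d\log d))$.

We have $\|\theta\|\le2+\|\xi\|/\sqrt n$, where $\xi=\sqrt n(\bar x_1-\eta_1)$ is standard Gaussian. On the event $\|\theta\|>t_0$,

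$$\|\xi\|^2\ge64d,\qquad\|\theta\|^2\le2\|\xi\|^2/n,\qquad\sqrt r\le48\|\theta\|\log d.$$

Since $n\ge L\log d$, these inequalities imply $\Lambda(\|\theta\|)^4\le16e^{\|\xi\|^2/8}$. Hence

$$\mathbb E\big[\Lambda(\|\theta\|)^4\,\mathbf 1_{\|\theta\|>t_0}\big]\le16e^{-8d}\,\mathbb Ee^{\|\xi\|^2/4}\le16e^{-7d}.$$

By Cauchy–Schwarz and Lemma 10, this event contributes $O(de^{-3d})$. The total is at most $d^{-1/2}$ for large $d$. Finally, $r\lesssim J\log^2d$, and there are at most $(d+1)^r$ monomials. □

### A.7 Proof of Proposition 5

Let $\bar T$ be the mean statistic of the first class. Strong convexity gives a unique $\widehat\eta$ with $\nabla A(\widehat\eta)=\bar T$. Put $v_k=\eta_k-\widehat\eta$ and $y_k(x)=v_k^\top(T(x)-\bar T)$. Convexity of $A$ gives $p_{\eta_k}/p_{\widehat\eta}=c_ke^{y_k}$, with $c_k\le1$ independent of $x$.

Truncating $e^{y_k}$ at degree $r$ causes error at most $2^{-r}e^{2|y_k|}$. Also $\mathbb E_{\widehat\eta}e^{2|y_k|}\le2e^{2\beta\|v_k\|^2}$. Let $Q_k$ be the posterior mean of $c_k$ times the truncated series, and let $P_k=\mathbb E[p_{\eta_k}\mid C_n]$. Then $Q_k$ is a polynomial in $T$ of degree at most $r$, and

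$$\mathbb E\|Q_kp_{\widehat\eta}-P_k\|_1\le2^{1-r}\,\mathbb Ee^{2\beta\|v_k\|^2}.$$

The excess misclassification probability of $\arg\max_kQ_k$ is at most the average of these errors.

Finally, $\|v_k\|\le R+\|\bar T-\nabla A(\eta_1)\|/\alpha$. Given the task, $\bar T-\nabla A(\eta_1)$ is subgaussian with variance proxy $\beta/n$. Integrating its moment generating function against a Gaussian gives

$$\mathbb Ee^{t\|\bar T-\nabla A(\eta_1)\|^2}\le(1-2t\beta/n)^{-d/2}.$$

Take $t=4\beta/\alpha^2$ and $n\ge4t\beta$. □

### A.8 Proof of Proposition 6

Put $\omega=(1+e^{-\|\eta\|^2/2})^{-1}$. Then

$$p_\eta=(1-\omega)\mathcal N(\eta,I)+\omega\,\mathcal N(2\eta,2I),\qquad\nabla^2A=(1+\omega)I+\omega(1-\omega)\eta\eta^\top.$$

The curvature bounds follow from $\|\eta\|^2e^{-\|\eta\|^2/2}\le1$.

Take $\eta_2=0$ and $\eta_1$ uniform on $\{\pm d^{-1/2}\}^d$. The two classes have different mixture weights, neither depending on $d$. The test $\|X\|^2>3d/2$ identifies the mixture component with error $o(1)$. The Bayes log loss is therefore at most $\log2-c_0$, for a universal $c_0>0$ and large $d$.

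Let $S$ be the sum of the examples in the first class, with $n\le d$. The posterior mean of $\eta_1$ has coordinates $d^{-1/2}\tanh(S_i/\sqrt d)$. Hence $v=\mathbb E[X\mid C_n,Y=1]$ satisfies $\|v\|\le2\|S\|/d$. Since $\mathbb E\|S\|^2\le4n^2+3nd$, we get $\mathbb E\|v\|^2\lesssim n/d$.

Given the context, the log-odds $w^\top x+b$ have loss

$$\log2-\tfrac14w^\top v+\mathbb E\log\cosh\big((w^\top X+b)/2\big).$$

The query law contains $\mathcal N(0,I)$ with weight $1/4$. The last term is thus at least $c_1\min\{\|w\|^2,\|w\|\}$ for a universal $c_1>0$. The improvement over $\log2$ is consequently $O(\|v\|^2)$ when $\|v\|\le c_1$. The same bound holds otherwise, because the loss is nonnegative.

Therefore $\mathcal E_T(n)\ge c_0-O(n/d)$. □
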